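# How High? ETH-Tight Treewidth Bounds for ABox Abduction under AR Semantics in $\mathcal{EL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABox abduction explains a missing entailment by facts whose addition would produce it. For inconsistent $\mathcal{EL}_\bot$ knowledge bases under AR semantics, its basic decision problems lie low in the polynomial hierarchy. We determine how far they can be sped up on tree-like data, for a fixed TBox and flat hypotheses over a given signature, without fresh individuals. Up to polynomial factors, verifying a hypothesis takes time *doubly* exponential in the treewidth. Deciding existence and verifying subset- or cardinality-minimality take *triply* exponential time, and deciding relevance takes *quadruply* exponential time. Under the Exponential Time Hypothesis (ETH) these bounds are tight, even for treedepth and one TBox with five axioms. Each tower is one exponential higher than for quantified Boolean formulas on the corresponding level of the hierarchy. Verifying that a hypothesis minimises the number of conflicts is coNP-complete already for treewidth 12.

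## 1 Introduction

When a knowledge base (KB) fails to entail an expected fact, ABox abduction proposes a *hypothesis*: a set of assertions that would supply the entailment [4, 5]. If the KB is inconsistent, entailment can be evaluated on its *repairs*, the maximal consistent parts of the data. AR semantics asks for entailment in all repairs [6], and brave semantics in at least one [7]. An early approach to abduction uses the intersection of the repairs [8].

Haak, Koopmann, Mahmood and Turhan [1] introduced abduction under brave and AR semantics, together with minimality criteria based on conflicts. For $\mathcal{EL}_\bot$ under AR semantics, they showed that verification is coNP-complete and that existence over a signature is $\Sigma_2^P$-complete. They also observed that AR-hypotheses are *non-convex*: a set lying between two hypotheses need not be one. Later they proved that verifying subset-minimality is $\Pi_2^P$-complete [2] and studied combinations of the criteria [3]. Fixed TBoxes, necessity and relevance are among the directions proposed in [1].

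A standard response to such hardness is to bound the treewidth of the data. This works for propositional abduction [10] and for consistent query answering [11]. Its cost often follows the polynomial hierarchy. Quantified Boolean formulas (QBFs) with $j$ blocks can be evaluated with a $j$-fold exponential dependence on treewidth [12], which is optimal under ETH [15, 16]. Propositional abduction is accordingly doubly exponential [17]. There are exceptions: Foucaud et al. [18] proved doubly exponential lower bounds for some NP-complete metric graph problems.

In this paper we show that abduction under AR semantics is an exception on three consecutive levels (Table 1). The extra exponential comes from the maximality of repairs. Maximality is checkable in polynomial time, so it adds no level to the hierarchy. However, the check consists of one consistency test per omitted assertion, and each test can send a different message through the same few individuals.

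Our main construction (Section 4) exploits this. It turns a Boolean circuit into an abduction problem whose hypotheses are the inputs that the circuit rejects. Any $m$ chosen inputs cost only $O(\log m)$ in treedepth, however widely they are used. Sections 5–7 derive the tight bounds. They also show that non-convexity costs a full exponential under ETH, and they settle a case left open in [3].

Three ingredients are borrowed. Assertions that represent clauses and must be blocked by a repair come from the reduction in [9], which [1] reuses. Iterated binary addressing comes from lower bounds for QBFs [14, 15, 16]. Our algorithms use the dynamic programming of [12, 13].

## 2 Preliminaries

### 2.1 The Description Logic $\mathcal{EL}_\bot$ and Repair Semantics

$\mathcal{EL}_\bot$ concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap C'$ and $\exists r.C$. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq C'$. An ABox $\mathcal A$ is a finite set of flat assertions $A(a)$ and $r(a,b)$.

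Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$. A *repair* is a maximal $\mathcal T$-consistent subset of $\mathcal A$. A *conflict* is a minimal $\mathcal T$-inconsistent subset, and $\mathrm{Conf}(\mathcal A)$ is the set of conflicts. We write $\mathcal K\models_{\mathrm{AR}}\alpha$ if every repair entails $\alpha$ together with $\mathcal T$, and $\mathcal K\models_{\mathrm{brave}}\alpha$ if some repair does.

### 2.2 Treewidth, Treedepth and ETH

For tree decompositions we refer to [19]. Two nodes of a rooted forest are *comparable* if they lie on a common root-to-leaf path. The *treedepth* $\mathrm{td}(G)$ is the least height of a rooted forest on the vertices of $G$ in which adjacent vertices are comparable. Treewidth is smaller than treedepth, so lower bounds for treedepth also hold for treewidth.

To prove $\mathrm{td}(G)\le d$, it suffices to map the vertices into any rooted forest so that adjacent vertices go to comparable nodes and each root-to-leaf path receives at most $d$ vertices. One then replaces each node by a path through its preimages.

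Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$, and let $\log^{(j)}$ be the $j$-fold binary logarithm. ETH [20] implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

## 3 ABox Abduction for Tree-Like KBs

We use the signature-based setting of [1, 2, 3].

**Definition 1.** Let $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$. An *$\mathcal S$-abduction problem* consists of an inconsistent KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, an observation $\alpha=A(a)$ with $\mathcal K\not\models_{\mathcal S}\alpha$, and a finite set $\Sigma$ of concept names, role names and individuals of $\mathcal K$ or $\alpha$.

The assertions over $\Sigma$ are the *abducibles*. A set $\mathcal H$ of abducibles is a *hypothesis* if $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathcal S}\alpha$. It is *conflict-confining* if $\mathrm{Conf}(\mathcal A\cup\mathcal H)=\mathrm{Conf}(\mathcal A)$.

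**Definition 2.** Let ${\preceq}\in\{\subseteq,\le\}$, where $\le$ compares cardinalities. A hypothesis $\mathcal H$ is *$\preceq$-minimal* if no hypothesis $\mathcal H'$ has $\mathcal H'\prec\mathcal H$. It is *$\preceq_c$-minimal* if no hypothesis $\mathcal H'$ has $\mathrm{Conf}(\mathcal A\cup\mathcal H')\prec\mathrm{Conf}(\mathcal A\cup\mathcal H)$.

**Definition 3 (Reasoning Problems).**

1. *Existence* asks whether there is a hypothesis of a specified kind.
2. *Verification* asks whether a given set is one.
3. *Necessity* asks whether a given abducible belongs to every hypothesis.
4. *Relevance* asks whether it belongs to some $\subseteq$-minimal hypothesis.

The semantics is AR unless stated otherwise. Let $\mathcal U$ consist of $\mathcal A$, $\alpha$ and all abducibles. The *graph* of a problem has the individuals of $\mathcal U$ as vertices, and joins two of them if they share an assertion of $\mathcal U$. Treewidth and treedepth refer to this graph, and $N$ is the input size. For verifying general or $\subseteq$-minimal hypotheses, $\Sigma$ plays no role, and our bounds hold with the given $\mathcal H$ as the set of abducibles.

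The TBox has to be restricted, since the $\Sigma_2^P$-hardness proof in [1] uses a single individual. All our lower bounds use the following TBox $\mathcal T_0$:

$$
\begin{gathered}
\exists\mathsf h.(\exists\mathsf l.D\sqcap\exists\mathsf r.D)\sqsubseteq D,\qquad B\sqcap D\sqsubseteq\bot,\\
\exists\mathsf h.(G\sqcap\exists\mathsf l.\top\sqcap\exists\mathsf r.\top)\sqsubseteq\bot,\qquad B\sqcap G\sqsubseteq\bot,\qquad \exists\mathsf w.G\sqsubseteq D .
\end{gathered}
$$

An instance is *basic* if its TBox is $\mathcal T_0$ and $\Sigma$ contains only $D$ and individuals.

**Definition 4.** A reasoning problem has *height $j$* if both of the following hold.

1. For every fixed $\mathcal{EL}_\bot$ TBox, it is solvable in time $\exp_j(O(k))\cdot N^{O(1)}$ on instances of treewidth at most $k$, where $k\ge1$.
2. For some $\varepsilon>0$, no algorithm solves its basic instances in time $\exp_j(\varepsilon d)\cdot N^{O(1)}$, where $d$ is the treedepth.

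Our theorems need ETH only for the second condition.

| Problem | Contained in | Height | Theorem |
|---|---|---|---|
| Verification | coNP | 2 | 12 |
| Existence, general or conflict-confining | $\Sigma_2^P$ | 3 | 11 |
| Verification of $\subseteq$-, $\le$- or $\subseteq_c$-minimality | $\Pi_2^P$ | 3 | 13 |
| Necessity | $\Pi_2^P$ | 3 | 16 |
| Relevance | $\Sigma_3^P$ | 4 | 16 |

**Table 1.** Heights under ETH for $\mathcal{EL}_\bot$ and AR semantics. The second column gives the guess-and-check bounds for arbitrary treewidth. Verification of $\le_c$-minimality is coNP-complete for treewidth 12 (Theorem 15).

## 4 Repairs as a Hidden Quantifier

### 4.1 Upper Bounds: Counting Quantifier Blocks

Suppose that each individual and each assertion of $\mathcal U$ owns a bounded number of Boolean variables. A *test* is a formula $\bigvee_{\beta\in\mathcal U}\pi_\beta$, where $\pi_\beta$ uses only variables owned by $\beta$ and its individuals. The next lemma is a form of the technique of [12, 13].

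**Lemma 5.** Fix $j$, and partition the variables into $V_1,\dots,V_j$. Let $\Phi(V_1)=Q_2V_2\cdots Q_jV_j\,\chi$, where the $Q_i$ are quantifiers and $\chi$ is a Boolean combination of a bounded number of tests. For treewidth at most $k$, one can count the models of $\Phi$ of each cardinality in time $\exp_j(O(k))\cdot N^{O(1)}$.

*Proof.* Compute a tree decomposition of width $O(k)$ in time $2^{O(k)}N^{O(1)}$ [19]. Attach to it, for each assertion, a bag holding that assertion and its individuals. Replace all bag elements by their variables. Make the decomposition nice, with empty root and leaf bags and with one node per assertion $\beta$ at which the formulas $\pi_\beta$ are evaluated.

Fix a node. Consider an assignment $(\gamma_1,\dots,\gamma_j)$ to the variables of its subtree, split by blocks. Its *$j$-profile* consists of its restriction to the bag and one bit per test, recording whether an assertion evaluated in the subtree witnesses that test. For $i<j$, the *$i$-profile* of $(\gamma_1,\dots,\gamma_i)$ is the set of $(i+1)$-profiles of its extensions by some $\gamma_{i+1}$. There are $\exp_{j-i+1}(O(k))$ possible $i$-profiles, and each determines $(\gamma_1,\dots,\gamma_i)$ on the bag.

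The profiles at a node are determined by those at its children:

- Forgetting a variable erases it from all nested $j$-profiles.
- Evaluating an assertion updates their test bits.
- Introducing a variable of $V_i$ splits each $i$-profile into two, one for each value.
- At a join, two $j$-profiles that agree on the bag are combined by disjunction of their bits. Two sets of profiles are combined by combining all pairs of members that agree on the bag. This is correct because the two subtrees share only bag variables.

For each 1-profile and each $w$, store the number of assignments $\gamma_1$ with this profile and $w$ true forgotten variables. The tables are updated by sums and products, in time polynomial in $N$ and the number of 1-profiles. At the root, the 1-profile of $\gamma_1$ determines $\Phi(\gamma_1)$. ∎

In particular, sentences of this form with $j$ quantifier blocks can be decided within the same time.

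Represent a set of abducibles by one variable per abducible. Let $\mathrm{Hyp}(\mathcal H)$ say that $\mathcal H$ is an AR-hypothesis. Let $\mathrm{New}(\mathcal H,\mathcal H')$ say that $\mathrm{Conf}(\mathcal A\cup\mathcal H)\not\subseteq\mathrm{Conf}(\mathcal A\cup\mathcal H')$.

**Lemma 6.** For a fixed TBox, each of $\neg\mathrm{Hyp}(\mathcal H)$, $\mathrm{New}(\mathcal H,\mathcal H')$ and "$\mathcal H$ is a brave hypothesis" is expressible by a prefix $\exists\forall$ followed by a Boolean combination of a bounded number of tests.

*Proof.* We may assume that $\mathcal T$ is satisfiable. Let $\mathrm{sub}$ contain $A$ and the subconcepts of $\mathcal T$. A *type* is the set of concepts from $\mathrm{sub}$ that hold at some element of some model of $\mathcal T$. A *typing* $\tau$ gives each individual a type. We encode it by a bounded number of variables per individual, using a surjection from bit strings onto types.

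A typing *satisfies* $A'(b)$ if $A'\notin\mathrm{sub}$ or $A'\in\tau(b)$. It satisfies $r(b,c)$ if $\exists r.C\in\tau(b)$ whenever $\exists r.C\in\mathrm{sub}$ and $C\in\tau(c)$.

The typings satisfying an ABox $\mathcal R$ are exactly those induced by models of $\langle\mathcal T,\mathcal R\rangle$. One direction is immediate. For the other, take for each individual $b$ a model of $\mathcal T$ with an element of type $\tau(b)$, and let $b$ name that element. Form the disjoint union and add the assertions of $\mathcal R$. By induction on concepts, this addition changes the extension of no concept in $\mathrm{sub}$.

Let $\mathrm{Sat}_{\mathcal H}(\tau)$ be the set of assertions in $\mathcal A\cup\mathcal H$ satisfied by $\tau$. Let $\mathrm{Max}$ be the negation of $\mathrm{Sat}_{\mathcal H}(\tau)\subsetneq\mathrm{Sat}_{\mathcal H}(\tau')$. The repairs of $\mathcal A\cup\mathcal H$ are then the sets $\mathrm{Sat}_{\mathcal H}(\tau)$ for which $\forall\tau'\,\mathrm{Max}$ holds.

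An assertion lies in a conflict if and only if some repair omits it. Hence $\mathrm{New}(\mathcal H,\mathcal H')$ holds if and only if some repair of $\mathcal A\cup\mathcal H$ omits an assertion of $\mathcal H\setminus(\mathcal A\cup\mathcal H')$. The three statements are therefore

$$
\begin{aligned}
&\exists\tau\forall\tau'\,\big(\mathrm{Max}\wedge A\notin\tau(a)\big),\\
&\exists\tau\forall\tau'\,\big(\mathrm{Max}\wedge\mathcal H\not\subseteq\mathcal A\cup\mathcal H'\cup\mathrm{Sat}_{\mathcal H}(\tau)\big),\\
&\exists\tau\forall\tau'\,\big(\mathrm{Sat}_{\mathcal H}(\tau)\subseteq\mathrm{Sat}_{\mathcal H}(\tau')\to A\in\tau'(a)\big).
\end{aligned}
$$

Each inclusion is a negated test, and each condition on $a$ is a test located at $\alpha$. ∎

The induction also covers negation. Thus our treewidth upper bounds hold for fixed $\mathcal{ALC}$ TBoxes as well.

### 4.2 Lower Bounds: Realising Circuits by Hypotheses

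A repair may drop any assertion, including those that encode a gadget. We first show how to protect them.

A *Horn system* $(P,F,E)$ over a finite set of atoms consists of a finite multiset $P$ of rules $p\wedge p'\to p''$ and disjoint sets $F$ of *facts* and $E$ of *abducible atoms*. We write $p\to p''$ if $p=p'$. Two special atoms, $\mathsf{fail}$ and $\mathsf{goal}$, occur only in rule heads.

A set of atoms is *consistent* if it does not derive $\mathsf{fail}$. For $J\subseteq E$, a *counterexample to $J$* is a maximal consistent subset of $F\cup J$ that does not derive $\mathsf{goal}$.

Treat atoms and rules as individuals, and put $D(R)=\{D(p)\mid p\in R\}$. For a rule $\rho=(p\wedge p'\to p'')$, let

$$\mathcal P_\rho=\{\mathsf h(p'',\rho),\ \mathsf l(\rho,p),\ \mathsf r(\rho,p')\}.$$

Also let $\mathcal P_{\mathsf{fail}}=\{B(\mathsf{fail})\}$. With $c$ ranging over $P\cup\{\mathsf{fail}\}$, let $\mathcal P$ be the union of the sets $\mathcal P_c$. The ABox $\mathcal A$ of the system consists of $\mathcal P$, $D(F)$, the *guards* $G(c)$ and the *links* $\mathsf w(\mathsf{goal},c)$. Put $\alpha=D(\mathsf{goal})$ and $\Sigma=\{D\}\cup E$.

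**Lemma 7.** Let $J\subseteq E$.

1. The conflicts of $\mathcal A\cup D(J)$ under $\mathcal T_0$ are the sets $\mathcal P_c\cup\{G(c)\}$ and the sets $\mathcal P_{\mathsf{fail}}\cup D(R)\cup\bigcup_{\rho\in P'}\mathcal P_\rho$, where $(R,P')$ is an inclusion-minimal pair such that $R\subseteq F\cup J$ derives $\mathsf{fail}$ using $P'\subseteq P$. In particular, $\mathcal A$ is inconsistent.
2. $\langle\mathcal T_0,\mathcal A\cup D(J)\rangle\models_{\mathrm{AR}}\alpha$ if and only if $J$ has no counterexample.

*Proof.* For (1): The right-hand sides of $\mathcal T_0$ are $D$ and $\bot$, so reasoning amounts to saturating the ABox. The first axiom applies exactly the rules $\rho$ for which all of $\mathcal P_\rho$ is present. The last axiom can only derive $D(\mathsf{goal})$, which has no further consequences. The other three axioms then give the listed conflicts.

For (2): Let $\mathcal R$ be a repair that does not entail $\alpha$. Links occur in no conflict, so $\mathcal R$ contains all of them. By the last axiom, it contains no guard. Adding $G(c)$ must complete a conflict, so $\mathcal P_c\subseteq\mathcal R$ for every $c$. Hence $\mathcal R$ consists of $\mathcal P$, the links and $D(R)$ for some $R\subseteq F\cup J$.

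A set of this form admits no guard. It is consistent exactly if $R$ is, and then it entails $\alpha$ exactly if $R$ derives $\mathsf{goal}$. It is therefore a repair not entailing $\alpha$ exactly if $R$ is a counterexample. ∎

We consider circuits with NOT gates, AND and OR gates of unbounded fan-in, and one output gate. For a set $M$ of inputs, $\Gamma-M$ is the undirected graph of the circuit $\Gamma$ without these inputs. We identify an assignment with its set of true variables. For a set $W$ of inputs, let $\mathrm{Rej}(\Gamma,W)$ be the set of assignments $I\subseteq W$ under which no values of the remaining inputs satisfy $\Gamma$.

**Theorem 8.** Let $W$ and $M$ be sets of inputs of a circuit $\Gamma$, with $\emptyset\notin\mathrm{Rej}(\Gamma,W)$. One can construct in polynomial time a basic AR-abduction problem with abducibles $D(e_x)$, $x\in W$, such that:

1. $\mathcal H_I=\{D(e_x)\mid x\in I\}$ is a hypothesis if and only if $I\in\mathrm{Rej}(\Gamma,W)$;
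2. $\mathrm{Conf}(\mathcal A\cup\mathcal H_I)\subseteq\mathrm{Conf}(\mathcal A\cup\mathcal H_{I'})$ if and only if $I\subseteq I'$;
3. the treedepth is $O(\mathrm{td}(\Gamma-M)+\log(|M|+2))$.

*Proof.* Put a unary AND gate on every wire leaving $M$. Let $\psi$ be the usual CNF encoding, with one variable per input and gate. An AND gate $g$ with inputs $v_1,\dots,v_p$ yields the *gate clause* $g\vee\bar v_1\vee\dots\vee\bar v_p$ and the *wire clauses* $\bar g\vee v_i$. OR gates are dual. A NOT gate with input $v$ yields the gate clause $g\vee v$ and the wire clause $\bar g\vee\bar v$. The output gate has an additional unit gate clause. Every clause contains at most one literal over $M$.

Let $m=\lceil\log(2|M|+2)\rceil$, and give the literals $\lambda$ over $M$ distinct addresses $\lambda_1\dots\lambda_m\in\{0,1\}^m$. We define a Horn system with abducible atoms $e_x$ for $x\in W$. Its facts are both literals of every variable, a *probe* $q_c$ for every clause $c$, and a probe $q_x$ for every $x\in W$. It also has *bus atoms* $b_i^0,b_i^1$ for $i\le m$. The rules are

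$$
\begin{array}{lll}
\text{(R1)}& v\wedge\bar v\to\mathsf{fail}&\text{for every variable }v,\\
\text{(R2)}& q\to\mathsf{goal}&\text{for every probe }q,\\
\text{(R3)}& q_c\wedge\lambda\to\mathsf{fail}&\text{for }\lambda\in c\text{ not over }M,\\
\text{(R4)}& q_c\to b_i^{\lambda_i}&\text{for }\lambda\in c\text{ over }M,\ i\le m,\\
\text{(R5)}& \lambda\wedge b_1^{\lambda_1}\wedge\dots\wedge b_m^{\lambda_m}\to\mathsf{fail}&\text{for }\lambda\text{ over }M,\\
\text{(R6)}& q_x\wedge\bar x\to\mathsf{fail},\quad q_x\wedge e_x\to\mathsf{fail},\quad e_x\wedge\bar x\to\mathsf{goal}&\text{for }x\in W.
\end{array}
$$

Each rule (R5) abbreviates a chain of $m$ binary rules with private intermediate atoms. We take the ABox of this system.

**Claim.** The counterexamples to $J=\{e_x\mid x\in I\}$ are exactly the unions of $J$ with the true literals of a model of $\psi$ that restricts to $I$ on $W$.

*Proof of the claim.* Let $R\subseteq F\cup J$ contain no probe. It derives no bus atom, so it is consistent exactly if it contains no complementary literals. For consistent $R$, we have:

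- (a) $R$ derives $\mathsf{goal}$ exactly if $e_x,\bar x\in R$ for some $x$.
- (b) $R\cup\{q_x\}$ is inconsistent exactly if $\bar x\in R$ or $e_x\in R$.
- (c) $R\cup\{q_c\}$ is inconsistent exactly if $R$ contains a literal of $c$.

For (c), note that $q_c$ writes at most one address onto the bus. So (R5) can fire only for the literal of $c$ over $M$.

"⟹": A counterexample contains no probe, by (R2). By maximality, it contains $J$ and exactly one literal per variable, and adding any probe makes it inconsistent. By (c), its literals satisfy $\psi$. By (a) and (b), it contains $\bar x$ exactly for those $x\in W$ outside $I$.

"⟸": Such a union is consistent, and it does not derive $\mathsf{goal}$ by (a). No literal can be added by (R1), and no probe by (b) and (c). ◁

Item 1 follows by Lemma 7. As $\emptyset\notin\mathrm{Rej}(\Gamma,W)$, the instance is an abduction problem.

For item 2, the rule $q_x\wedge e_x\to\mathsf{fail}$ gives a conflict whose only abducible is $D(e_x)$. Conversely, conflicts persist when assertions are added.

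For item 3, take an optimal treedepth forest of $\Gamma-M$. Add each inserted unary gate as a leaf below the gate it feeds. Add a common root, and make each $v\in M$ a child of it. Map the individuals to this tree as follows.

- The bus atoms, $\mathsf{fail}$ and $\mathsf{goal}$ go to the root.
- The atoms $v,\bar v,e_v,q_v$ go to node $v$, where they exist. So do their rules (R1), (R2), (R5), (R6) and the private atoms.
- For a gate clause $c$, let $n_c$ be its gate. For a wire clause, let $n_c$ be a new child of its deepest variable outside $M$. In both cases, $n_c$ is comparable with all variables of $c$ outside $M$. The probe $q_c$ and its rule (R2) go to $n_c$.
- Each rule (R3) goes to a new child of the deeper of $n_c$ and the variable of $\lambda$. Each rule (R4) goes to a new child of $n_c$.

Adjacent individuals go to comparable nodes. The root and each leaf $v\in M$ receive $O(m)$ individuals, and all other nodes receive $O(1)$. The tree has height $\mathrm{td}(\Gamma-M)+O(1)$, which proves the bound. ∎

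Thus the non-convexity observed in [1] has no limit: *every* family of non-empty subsets of a finite set is a family of AR-hypotheses. For instance, the sets of odd cardinality arise from an ABox of polynomial size.

Conflict-confining hypotheses need a small variation. We call a set of literals without complementary pairs a *partial assignment*.

**Lemma 9.** Let $W$ and $M$ be sets of inputs of a satisfiable circuit $\Gamma$. With the time and treedepth bounds of Theorem 8, one can construct a basic AR-abduction problem whose abducibles correspond to the literals over $W$, with the following properties. A set of abducibles is conflict-confining exactly if it is a partial assignment. Such a set is a hypothesis exactly if no model of $\Gamma$ extends it.

*Proof.* For each $x\in W$, remove $q_x$ and the rules (R2) and (R6) for $x$. Use abducible atoms $e_x,e_{\bar x}$ with the rules

$$e_x\wedge\bar x\to\mathsf{goal},\qquad e_{\bar x}\wedge x\to\mathsf{goal},\qquad e_x\wedge e_{\bar x}\to\mathsf{fail},$$

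and map these atoms and rules to node $x$. Only the third rule lets abducible atoms contribute to $\mathsf{fail}$, so Lemma 7(1) gives the statement on conflicts.

For a partial assignment $J$, the proof of the claim applies with (b) dropped and (a) adapted to the first two rules. It shows that counterexamples correspond to models of $\psi$ extending $J$. As $\Gamma$ is satisfiable, the empty set is not a hypothesis. ∎

**Lemma 10.** Assume ETH and let $j\ge2$. Suppose that 3-SAT, or its complement, reduces in polynomial time to basic instances of a problem, with treedepth $O(\log^{(j-1)}n)$ for $n$ variables. Then the problem satisfies condition 2 of Definition 4.

*Proof.* Let the treedepth be at most $c\log^{(j-1)}n$ for large $n$, and put $\varepsilon=1/(2c)$. For fixed $i\ge1$ and large $n$, we have $\exp_i(\frac12\log^{(i)}n)\le\sqrt n$. This is an equality for $i=1$, and the induction step uses $\sqrt y\le y/2$ for $y\ge4$. An algorithm with running time $\exp_j(\varepsilon d)N^{O(1)}$ would therefore solve 3-SAT in time $2^{\sqrt n}n^{O(1)}$. ∎

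Below, circuits are written as formulas of constant depth. Each occurrence of a connective is its own gate, so only inputs are shared. We use the following criterion.

(∗) Suppose that deleting $M$ and $O(1)$ gates leaves components with $O(1)$ inputs each. Then $\mathrm{td}(\Gamma-M)=O(1)$.

Indeed, deleting those inputs as well leaves trees of constant height.

## 5 Existence Problem

Throughout the remaining sections, $\varphi$ is a 3-CNF over a set $X$ of $n\ge1$ variables. Its clauses are distinct triples of literals, and there is at least one.

We first express that an assignment falsifies $\varphi$, using few widely shared inputs. Give the literals over $X$ distinct binary codes of length $\lceil\log 2n\rceil$. Let $Y$ consist of three registers of that many variables. Let $L_i(\ell)$ be the set of literals over $Y$ stating that register $i$ holds the code of $\ell$.

Introduce a set $S$ of *selector* variables, each with a set of demands:

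- $s_c$ for each clause $c=(\ell_1,\ell_2,\ell_3)$, with $L(s_c)=L_1(\ell_1)\cup L_2(\ell_2)\cup L_3(\ell_3)$;
- $s_{i,\ell}$ for $i\le3$ and each literal $\ell$ over $X$, with $L(s_{i,\ell})=L_i(\ell)$.

Put $U=Y\cup S$ and

$$
\mathrm{Pick}=\Big(\bigvee_c s_c\Big)\wedge\bigwedge_{i=1}^3\bigvee_\ell(s_{i,\ell}\wedge\neg\ell),
\qquad
\mathrm{Agree}=\bigwedge_{s\in S}\Big(\neg s\vee\bigwedge_{\lambda\in L(s)}\lambda\Big).
$$

**Claim A.** An assignment $\sigma\subseteq X$ falsifies $\varphi$ if and only if some assignment to $U$ satisfies $\mathrm{Pick}\wedge\mathrm{Agree}$ together with $\sigma$.

*Proof.* "⟹": Take a false clause $c=(\ell_1,\ell_2,\ell_3)$. Make exactly the selectors $s_c$ and $s_{i,\ell_i}$, $i\le3$, true. Set $Y$ according to $L(s_c)$.

"⟸": Some $s_c$ is true, say for $c=(\ell_1,\ell_2,\ell_3)$. For each $i$, some $s_{i,\ell}$ is true with $\ell$ false. By $\mathrm{Agree}$, register $i$ holds the codes of both $\ell_i$ and $\ell$, so $\ell_i=\ell$. Hence $c$ is false. ◁

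**Theorem 11.** Under ETH, existence has height 3, both for general and for conflict-confining AR-hypotheses.

*Proof.* *Upper bound:* By Lemma 6, the sentences $\exists\mathcal H\,\mathrm{Hyp}(\mathcal H)$ and $\exists\mathcal H\,(\mathrm{Hyp}(\mathcal H)\wedge\neg\mathrm{New}(\mathcal H,\emptyset))$ have prefix $\exists\forall\exists$. Apply Lemma 5.

*Lower bound:* With a new variable $t$, let

$$\Gamma=\neg t\vee(\mathrm{Pick}\wedge\mathrm{Agree}),\qquad W=X\cup\{t\},\qquad M=Y.$$

By Claim A, $\mathrm{Rej}(\Gamma,W)=\{\sigma\cup\{t\}\mid\sigma\models\varphi\}$. So the instance from Theorem 8 has a hypothesis exactly if $\varphi$ is satisfiable.

Some partial assignment to $W$ has no extension to a model of $\Gamma$ exactly if some total assignment to $W$ has none. So the instance from Lemma 9 has a conflict-confining hypothesis exactly if $\varphi$ is satisfiable.

To apply (∗), delete $M$, the four large disjunctions of $\mathrm{Pick}$, the outer conjunction of $\mathrm{Agree}$, and all gates above these. A remaining component contains either at most one input, or one $x\in X$ and its six selectors $s_{i,x},s_{i,\bar x}$. As $|Y|=O(\log n)$, both instances have treedepth $O(\log\log n)$. Apply Lemma 10. ∎

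## 6 Verification Problem

### 6.1 General and Minimal Hypotheses: The Cost of Non-Convexity

**Theorem 12.** Under ETH, verification of AR-hypotheses has height 2.

*Proof.* *Upper bound:* $\mathrm{Hyp}(\mathcal H)$ has two quantifier blocks.

*Lower bound:* Apply Theorem 8 to $\Gamma=\neg t\vee\varphi$, $W=\{t\}$ and $M=X$. Then $\mathcal H_{\{t\}}$ is a hypothesis exactly if $\varphi$ is unsatisfiable. The graph $\Gamma-M$ is a tree of constant height, so the treedepth of the instance is $O(\log n)$. Apply Lemma 10. ∎

Verification is an AR entailment test, so AR entailment of concept assertions has the same doubly exponential bounds.

**Theorem 13.** Under ETH, verification of $\subseteq$-minimal, of $\le$-minimal and of $\subseteq_c$-minimal AR-hypotheses each has height 3.

*Proof.* *Upper bound:* First check $\mathrm{Hyp}(\mathcal H)$. Violations of $\subseteq$- and $\subseteq_c$-minimality are expressed, respectively, by

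$$
\begin{aligned}
&\exists\mathcal H'\,\big(\mathrm{Hyp}(\mathcal H')\wedge\mathcal H'\subsetneq\mathcal H\big),\\
&\exists\mathcal H'\,\big(\mathrm{Hyp}(\mathcal H')\wedge\neg\mathrm{New}(\mathcal H',\mathcal H)\wedge\mathrm{New}(\mathcal H,\mathcal H')\big).
\end{aligned}
$$

Both can be given the prefix $\exists\forall\exists$. For $\le$-minimality, apply Lemma 5 to $\mathrm{Hyp}(\mathcal H')$ with $j=3$ to obtain the least cardinality of a hypothesis.

*Lower bound:* With a further variable $u$, let

$$\Gamma=\neg t\vee\Big(u\wedge\bigvee_{x\in X}\neg x\Big)\vee(\neg u\wedge\mathrm{Pick}\wedge\mathrm{Agree}),\qquad W=X\cup\{t,u\},\qquad M=Y.$$

By Claim A,

$$\mathrm{Rej}(\Gamma,W)=\{W\}\cup\{\sigma\cup\{t\}\mid\sigma\models\varphi\}.$$

Apply Theorem 8. If $\varphi$ is unsatisfiable, then $\mathcal H_W$ is the only hypothesis, so it is minimal in all three senses. Otherwise a proper subset is a hypothesis, and by item 2 of the theorem $\mathcal H_W$ is minimal in none of them.

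Criterion (∗) applies as in Theorem 11, after also deleting $\bigvee_x\neg x$ and the gates above it. The treedepth is $O(\log\log n)$, and Lemma 10 applies. ∎

Checking that no *single* assertion can be dropped from a hypothesis takes $|\mathcal H|$ verifications, and so is only doubly exponential. Under ETH, the global check anticipated in [1] therefore costs a full extra exponential.

This cost disappears for conflict-confining hypotheses. The classical complexity of that case was left between coNP-hardness and $\Pi_2^P$ in [3, Theorem 15].

**Proposition 14.** For $\mathcal{EL}_\bot$, verification of $\subseteq$-minimal conflict-confining AR-hypotheses is DP-complete. Under ETH, it has height 2.

*Proof.* *Upper bounds:* Let $\mathcal H$ be conflict-confining and $\mathcal H'\subseteq\mathcal H$. The repairs of $\mathcal A\cup\mathcal H'$ are the sets $\mathcal R\cup(\mathcal H'\setminus\mathcal A)$ for repairs $\mathcal R$ of $\mathcal A$. So being a hypothesis is monotone on the subsets of $\mathcal H$.

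It thus suffices to check $\mathrm{Hyp}(\mathcal H)$ and $\neg\mathrm{New}(\mathcal H,\emptyset)$, which are in coNP, and $\neg\mathrm{Hyp}(\mathcal H\setminus\{\beta\})$ for all $\beta\in\mathcal H$, which is in NP. Each of these checks has two quantifier blocks.

*Lower bounds:* As in the DL-Lite case in [1], we use minimal unsatisfiability, which is DP-complete [21]. For a CNF $\{c_1,\dots,c_p\}$, apply Lemma 9 to $\bigwedge_i(\neg w_i\vee c_i)$ with new variables $W=\{w_1,\dots,w_p\}$ and $M=\emptyset$. The positive literals over $W$ form a $\subseteq$-minimal conflict-confining hypothesis exactly if the CNF is minimally unsatisfiable.

For the height, apply Lemma 9 to the circuit from Theorem 12 and verify the singleton $\{D(e_t)\}$. ∎

### 6.2 Counting Conflicts: Hardness at Constant Treewidth

For the remaining criterion of [1], no function of the treewidth suffices unless P = NP.

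**Theorem 15.** Let $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$. For every fixed $\mathcal{EL}_\bot$ TBox and fixed treewidth bound, verification of $\le_c$-minimal $\mathcal S$-hypotheses over a given signature is in coNP. It is coNP-hard on basic instances of treewidth at most 12.

*Proof.* *Membership:* A set $\mathcal C\subseteq\mathcal A\cup\mathcal H$ is a conflict exactly if

$$\forall\tau,\mathcal C'\ \exists\tau'\ \big(\mathcal C\not\subseteq\mathrm{Sat}_{\mathcal H}(\tau)\wedge(\mathcal C'\subsetneq\mathcal C\to\mathcal C'\subseteq\mathrm{Sat}_{\mathcal H}(\tau'))\big).$$

By Lemmas 5 and 6, conflicts can be counted and hypotheses verified in polynomial time. A hypothesis with fewer conflicts is thus a certificate of non-minimality.

*Hardness:* Subset Product asks, for positive integers $a_1,\dots,a_n,b$ in binary, whether $\prod_{i\in I}a_i=b$ for some $I\subseteq\{1,\dots,n\}$. It is NP-complete [22]. We encode it by balancing two products, in the spirit of Product Partition [23]. Assume $n\ge1$ and put $\Pi=\prod_i a_i$.

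For $m=\sum_{i=0}^L m_i2^i$, let $\mathit{body}\Rightarrow_m p$ abbreviate the following rules over private atoms $w_0,\dots,w_L$:

- $\mathit{body}\to w_0$;
- two copies of $w_{i-1}\to w_i$ for $1\le i\le L$;
- $w_i\to p$ whenever $m_i=1$.

They form exactly $m$ paths from $w_0$ to $p$.

Take the Horn system with facts $q,g_0$, abducible atoms $e,t_1,f_1,\dots,t_n,f_n$, and the following rules for $1\le i\le n$:

$$
\begin{array}{l}
g_{i-1}\wedge t_i\to g_i,\quad g_{i-1}\wedge f_i\to g_i,\quad g_n\to\mathsf{goal},\quad e\to\mathsf{goal},\quad q\to\mathsf{goal},\\[2pt]
q\Rightarrow_{\Pi}y_0,\quad y_{i-1}\wedge t_i\Rightarrow_{a_i}y_i,\quad y_{i-1}\wedge f_i\to y_i,\quad y_n\to\mathsf{fail},\\[2pt]
q\Rightarrow_{b^2}z_0,\quad z_{i-1}\wedge t_i\to z_i,\quad z_{i-1}\wedge f_i\Rightarrow_{a_i}z_i,\quad z_n\to\mathsf{fail},\\[2pt]
q\wedge e\Rightarrow_{2b\Pi+1}\mathsf{fail},\quad q\wedge g_0\to\mathsf{fail}.
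\end{array}
$$

For a set $J$ of abducible atoms, the only maximal consistent subset of $F\cup J$ without $q$ is $\{g_0\}\cup J$. By Lemma 7, $D(J)$ is an AR-hypothesis exactly if $e\in J$ or $J$ meets every pair $\{t_i,f_i\}$.

For brave semantics, omit the links and the rule $q\to\mathsf{goal}$. The same condition on $J$ is then necessary for deriving $\alpha$ from a consistent subset. It is also sufficient, as witnessed by $\mathcal P\cup D(\{g_0\}\cup J)$. So the hypotheses are the same.

To count conflicts, view each rule of the last three lines as an edge from its first body atom to its head. This gives an acyclic multigraph whose only vertex in $F\cup J$ is $q$. The second body atoms are never rule heads. By Lemma 7(1), the conflicts without guards therefore correspond bijectively to the paths from $q$ to $\mathsf{fail}$ whose second body atoms lie in $F\cup J$.

Consequently, $\{D(e)\}$ adds $2b\Pi+1$ conflicts. Now let $J_I=\{t_i\mid i\in I\}\cup\{f_i\mid i\notin I\}$ and $p_I=\prod_{i\in I}a_i$. The number of conflicts added by $D(J_I)$ is the integer

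$$\Pi p_I+b^2\frac{\Pi}{p_I}=2b\Pi+\frac{\Pi}{p_I}(p_I-b)^2.$$

Every hypothesis contains $D(e)$ or some $D(J_I)$, and conflicts persist in supersets. Hence $\{D(e)\}$ is $\le_c$-minimal exactly if no $I$ has $p_I=b$.

For the treewidth, take the path of bags

$$\{\mathsf{fail},\mathsf{goal},q,e,g_0,\ t_i,f_i,\ g_{i-1},g_i,\ y_{i-1},y_i,\ z_{i-1},z_i\},\qquad 1\le i\le n.$$

Each displayed rule or abbreviation has its at most three non-private atoms in one of these bags. Attach to that bag a path with one bag per constituent rule. Each new bag holds the non-private atoms, $\mathsf{goal}$, the rule and at most two consecutive private atoms. No bag has more than 13 elements. ∎

## 7 Necessity and Relevance

For the fourth exponential we address the register bits themselves. Give the literals over $Y$ distinct binary codes. Let $Z$ be a register of $\lceil\log 2|Y|\rceil=O(\log\log n)$ variables. Let $\mathrm{Eq}_\lambda$ be the conjunction of literals stating that $Z$ holds the code of $\lambda$. With $\lambda$ ranging over the literals over $Y$, put

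$$\mathrm{Clash}=\bigvee_{s\in S}\Big(s\wedge\bigvee_{\lambda\in L(s)}\mathrm{Eq}_\lambda\Big)\ \wedge\ \bigvee_{\lambda}(\mathrm{Eq}_\lambda\wedge\neg\lambda).$$

**Claim B.** An assignment to $U$ falsifies $\mathrm{Agree}$ if and only if some assignment to $Z$ satisfies $\mathrm{Clash}$ together with it.

*Proof.* At most one $\mathrm{Eq}_\lambda$ is true. So $\mathrm{Clash}$ states that $Z$ names a false literal demanded by a true selector. Such a literal exists exactly if $\mathrm{Agree}$ is false. ◁

**Theorem 16.** Under ETH, necessity for AR-hypotheses has height 3 and relevance has height 4. Without a treewidth bound, relevance is $\Sigma_3^P$-complete for $\mathcal{EL}_\bot$, already on basic instances.

*Proof.* *Necessity:* An abducible $\beta$ is unnecessary exactly if $\exists\mathcal H\,(\beta\notin\mathcal H\wedge\mathrm{Hyp}(\mathcal H))$, which has three blocks. In the instance from Theorem 13, $D(e_u)$ is necessary exactly if $\varphi$ is unsatisfiable.

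*Relevance, upper bound:* An abducible $\beta$ is relevant exactly if

$$\exists\mathcal H\,\Big(\beta\in\mathcal H\wedge\mathrm{Hyp}(\mathcal H)\wedge\forall\mathcal H'\,\big(\mathcal H'\subsetneq\mathcal H\to\neg\mathrm{Hyp}(\mathcal H')\big)\Big).$$

By Lemma 6, this can be given the prefix $\exists\forall\exists\forall$, so Lemma 5 applies. As $\mathrm{Hyp}$ is in coNP, the formula also shows membership in $\Sigma_3^P$.

*Relevance, lower bound:* Take a copy $X'=\{x'\mid x\in X\}$ of $X$. Let $\theta=\neg\mathrm{Pick}\vee\mathrm{Clash}$ and

$$\Gamma=\bigvee_{x\in X}(x\leftrightarrow x')\ \vee\ \Big(u\wedge\bigvee_{v\in U}\neg v\Big)\ \vee\ (\neg u\wedge\theta).$$

Put $W=X\cup X'\cup U\cup\{u\}$ and $M=Z$. A set $I\subseteq W$ belongs to $\mathrm{Rej}(\Gamma,W)$ exactly if:

1. it contains exactly one of $x,x'$ for each $x\in X$;
2. if $u\in I$, then $U\subseteq I$;
3. if $u\notin I$, then no assignment to $Z$ satisfies $\theta$ under $I$.

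In particular, $\emptyset\notin\mathrm{Rej}(\Gamma,W)$, so Theorem 8 applies. The members containing $u$ are the sets

$$I_\sigma=\sigma\cup\{x'\mid x\notin\sigma\}\cup U\cup\{u\},\qquad\sigma\subseteq X.$$

A member strictly contained in $I_\sigma$ agrees with it on $X\cup X'$ by condition 1, and so omits $u$ by condition 2. Its part in $U$ is constrained only by condition 3. Hence $I_\sigma$ is minimal exactly if $\forall U\exists Z\,\theta$ holds under $\sigma$, and

$$D(e_u)\text{ is relevant}\iff\exists X\,\forall U\,\exists Z\ \theta.\tag{1}$$

By Claim B, $\exists Z\,\theta$ is equivalent to $\neg(\mathrm{Pick}\wedge\mathrm{Agree})$. By Claim A, the right side of (1) therefore holds exactly if $\varphi$ is satisfiable.

To apply (∗), delete $M$, the two large disjunctions displayed in $\Gamma$, the four in $\mathrm{Pick}$, the two outer ones in $\mathrm{Clash}$, and all gates above these. A remaining component contains either at most one input, or the eight inputs $x,x',s_{i,x},s_{i,\bar x}$, $i\le3$, for one $x$. The treedepth of the instance is thus $O(\log|Z|)=O(\log\log\log n)$. Apply Lemma 10 with $j=4$.

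Finally, the derivation of (1) is valid for every formula $\theta(X,U,Z)$ with $X$ and $U$ non-empty. This gives $\Sigma_3^P$-hardness. ∎

## 8 Conclusion and Future Work

**Summary.** For fixed $\mathcal{EL}_\bot$ TBoxes and hypotheses over a given signature without fresh individuals, the problems in Table 1 are fixed-parameter tractable in the treewidth. Under ETH, the dependence is a tower of height exactly two, three or four. The same upper bounds hold for $\mathcal{ALC}$, so the tractability of classical $\mathcal{EL}_\bot$ reasoning saves no exponential. Minimising the number of conflicts stays intractable at constant treewidth, unless P = NP.

**Future Work.** We have not determined the heights for brave semantics or for DL-Lite, nor classified individual TBoxes by the height they require. Theorem 15 uses a signature restriction and a treewidth bound. It does not settle the exact complexity of verifying unrestricted $\le_c$-minimal brave hypotheses, which is left open in [2].
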